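# Testing Visual Properties by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskhodnikova showed that three properties of $n\times n$ binary images, namely convexity, being a half-plane and connectedness, can be tested with a number of queries that does not depend on $n$. We give a short, self-contained proof that meets or improves each of her bounds. It uses two lemmas, both based on the symmetry of a random order, and never partitions the image into squares. The resulting tests have 1-sided error and work for every $n$.

## 1 Introduction

> Can you derive the result differently? Can you see it at a glance?
>
> HOW TO SOLVE IT
> *George Pólya*

How much of an image must one read to recognize that it has the wrong shape? Raskhodnikova [16] proved that for three basic properties the answer depends only on the desired accuracy. Her arguments, like many later ones, lay a coarse structure over the image and then account for the pixels that this structure fails to describe. The accounting is the main work.

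In this paper, we replace it with two observations. The last point of a random sample is no more likely than any other to be a vertex of the convex hull. And when rows and columns are ordered at random, a given one is unlikely to precede many of its neighbors. The first observation handles convexity and half-planes, and the second handles connectedness.

### 1.1 The Pixel Model

An *image* colors each *pixel* of $\{0,\dots,n-1\}^2$ black or white. For $0<\varepsilon<1$, it is *$\varepsilon$-far* from a property if it differs in at least $\varepsilon n^2$ pixels from every image with that property. An *$(\varepsilon,q)$-test* is a randomized algorithm that queries the colors of at most $q$ pixels. It must accept images with the property and reject $\varepsilon$-far images, in each case with probability at least $2/3$. The test has *1-sided error* if it never rejects an image with the property. It is *nonadaptive* if its queries do not depend on the answers.

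For a subset $S$ of the plane, $\mu(S)$ denotes the fraction of all pixels that lie in $S$. Random pixels are drawn uniformly and independently, from the whole image unless another set is named. A *hull* is a convex hull in the plane. It may be a segment, a point or empty.

### 1.2 Our Results

The main result of [16] consists of the three bounds in the middle column below. We prove the bounds in the last column, using different tests.

| Property | Queries in [16] | Queries here (all 1-sided) |
|---|---|---|
| Convexity | $O(\varepsilon^{-2})$, 2-sided | $O(\varepsilon^{-3/2})$, nonadaptive |
| Half-plane | $\frac{2\ln 3}{\varepsilon}+o(\frac1\varepsilon)$, 1-sided | $\frac2\varepsilon+o(\frac1\varepsilon)$ |
| Connectedness | $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$, 1-sided | $O(\varepsilon^{-2})$, nonadaptive |

Our contribution is the simplicity of the proofs, since sharper bounds are known for convexity and connectedness. We use only counting, the union bound, and the inequalities of Markov and Jensen. No proof relies on a cited result.

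### 1.3 Related Results in Property Testing

The convexity proof in [16] counts the squares of a coarse grid that surround the object. It then uses turning angles to bound the parts of the object that slip between grid points. The simplest alternative we know is due to Harms and Yoshida [13] and gives a 1-sided test with $O(\varepsilon^{-2})$ samples. It bounds the number of grid cells that meet the boundary of a convex set and then counts the possible coarse pictures. Our test looks for a white pixel in the hull of black ones, as do the tests of [16] and of Chen, Freilich, Servedio and Sun [8]. Its analysis needs no cells, no estimate of the boundary region and no enumeration of shapes.

For figures in the plane, Berman, Murzabulatov and Raskhodnikova test convexity with $O(\varepsilon^{-4/3})$ uniform samples [3] or $O(1/\varepsilon)$ chosen queries [4]. They also test half-planes with $O(1/\varepsilon)$ uniform samples [4]. The half-plane proof in [16] is already short. Ours follows from the lemma used for convexity, so it needs no separate geometric argument. The cases on corner colors, the binary search and the pixel count in a strip all disappear.

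For connectedness, [16] shows that a far image has many components, deduces that many are small, groups them by size, and runs the searches of Goldreich and Ron [11]. One logarithmic factor was removed in [7]. Closest to our test is that of Berman, Murzabulatov, Raskhodnikova and Ristache [6]. Building on [5], they read random squares of many sizes and obtain $O(\varepsilon^{-2})$ nonadaptive queries for $n\ge 8\varepsilon^{-3/2}$. They also obtain $O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$ adaptive queries. Their analysis uses nested grids, an auxiliary property of squares, two cost functions and an induction over levels. We borrow the idea of reading squares and replace that analysis with one probability estimate for each pixel. Making many cheap trials and few expensive ones is the work investment strategy of [11, 7], which goes back to Levin.

### 1.4 Related Results in Learning and Geometry

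Both ingredients of Lemma 1 are classical for continuous distributions. Its first step is Efron's leave-one-out argument [10]. Its second step counts convex chains by reordering their edges, a device from the study of random points in convex position [18, 2]. Ambrus and Bárány [1] give much finer results on the longest such chain. The exponent $3/2$ appears in Schmeltz's work on learning convex sets [17].

Querying only points whose color cannot yet be inferred is the active learning method of Cohn, Atlas and Ladner [9]. Kane, Lovett, Moran and Zhang [14] analyze rounds of sampling and inference by symmetry, and Har-Peled, Jones and Rahul [12] relate query complexity to subsets in convex position. These last two works use stronger queries than ours. The probability estimate in Lemma 2 is modeled on Paterson and Yao's analysis of random binary space partitions [15].

## 2 Convexity Testing

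An image is *convex* if no white pixel lies in the hull of its black pixels. The test checks this condition on a random sample.

> **CONVEXITY TEST $T_1(\varepsilon)$**
>
> 1. Query $m=\lceil(240/\varepsilon)^{3/2}\rceil$ random pixels. Let $H$ be the hull of the black ones.
> 2. Query $\lceil 4/\varepsilon\rceil$ more random pixels. Reject if one of them is white and lies in $H$. Otherwise, accept.

The next lemma shows that $H$ covers all but a few black pixels, whether or not the image is convex. We allow sampling from a subset $U$ so that the lemma can be reused in Section 3.

**Lemma 1.** *Let $A\subseteq U$ be sets of pixels with $U\ne\emptyset$. Draw $m\ge1$ random pixels from $U$, and let $H$ be the hull of those that belong to $A$. Then*
$$\mathbb E\,\mu(A\setminus H)\le 20\left(\frac{\mu(U)}{m}\right)^{2/3}.$$

*Proof.* Let $V$ be the number of vertices of $H$. Call a draw *extreme* if it belongs to $A$ and lies outside the hull of the other draws that belong to $A$. Extreme draws are distinct vertices of $H$. By symmetry, the last draw is therefore extreme with probability at most $\mathbb E[V]/m$. This probability equals $\mathbb E\,\mu(A\setminus H')/\mu(U)$, where $H'\subseteq H$ is defined like $H$ from the first $m-1$ draws. Hence
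$$\mathbb E\,\mu(A\setminus H)\le \frac{\mu(U)}{m}\,\mathbb E[V].$$
It remains to show that $\mathbb E[V]\le 20t$, where $t=(m/\mu(U))^{1/3}\ge1$.

Call a sequence of pixels *rising* if both coordinates strictly increase along it. Call it a *chain* if, in addition, the slopes of its steps strictly decrease. The vertices of $H$ are covered by four arcs: upper left, upper right, lower left and lower right.¹ Up to a reflection of the image, each arc is a chain.

There are $\binom nk^2$ rising sequences of $k$ pixels. A chain of $k$ pixels yields $(k-1)!$ of them if we keep its first pixel and reorder its steps. Each of these sequences determines the chain, by sorting the steps by slope. So there are at most $\binom nk^2/(k-1)!\le kn^{2k}/(k!)^3$ chains of $k$ pixels.

Any $k$ given pixels are all drawn with probability at most $(m/|U|)^k=(t^3/n^2)^k$. Thus, for $k>4t$, the number $L$ of vertices on one arc satisfies
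$$\Pr[L\ge k]\le k\left(\frac{t^k}{k!}\right)^3\le k\left(\frac{et}{k}\right)^{3k}\le \frac{k}{3^{k}}.$$
Summing over $k$ gives $\mathbb E[L]\le 4t+3/4\le5t$. There are four arcs, so $\mathbb E[V]\le20t$. □

¹ Formally, each vertex is the unique maximizer over $H$ of some function $ax+by$ with $a,b\ne0$, and each of the four sign patterns of $(a,b)$ defines an arc. Take $a<0<b$ and list the vertices of the arc from left to right. None is weakly above and weakly to the left of another, so the list is rising. Each inner one is strictly above the segment joining its neighbors, so the list is a chain.

**Theorem 1.** *$T_1$ is a nonadaptive $(\varepsilon,O(\varepsilon^{-3/2}))$-test for convexity with 1-sided error.*

*Proof.* The query bound is immediate, and a convex image is never rejected.

Let $A$ be the set of black pixels of an $\varepsilon$-far image. Lemma 1, with $U$ the set of all pixels, gives $\mathbb E\,\mu(A\setminus H)\le\varepsilon/12$. By Markov's inequality, $\mu(A\setminus H)\le\varepsilon/2$ except with probability at most $1/6$. Suppose this bound holds.

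Coloring exactly the pixels of $H$ black produces a convex image, so $\mu(A\setminus H)+\mu(H\setminus A)\ge\varepsilon$. Hence $\mu(H\setminus A)\ge\varepsilon/2$, and step 2 misses $H\setminus A$ with probability at most $(1-\varepsilon/2)^{4/\varepsilon}\le e^{-2}$. In total, the test accepts with probability at most $1/6+e^{-2}<1/3$. □

## 3 Half-Plane Testing

An image is a *half-plane* if its black pixels are exactly those satisfying $w\cdot x\ge a$, for some $w\in\mathbb R^2$ and $a\in\mathbb R$. Both color classes of a half-plane are convex, so we can use hulls for both. The test maintains a set $U$ of pixels whose color has not been inferred.

> **HALF-PLANE TEST $T_2(\varepsilon)$**
>
> Let $q=\lceil(20000/\varepsilon)^{9/10}\rceil$, and let $U$ be the set of all pixels.
>
> 1. Do the following twice, stopping early if $U$ is empty. Query $q$ random pixels from $U$. Remove from $U$ the hull of the black ones and the hull of the white ones.
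> 2. Query $\lceil2/\varepsilon\rceil$ random pixels from the whole image.
> 3. Accept if and only if some half-plane agrees with all the answers.

**Theorem 2.** *$T_2$ is an $(\varepsilon,\frac2\varepsilon+O(\varepsilon^{-9/10}))$-test for being a half-plane with 1-sided error.*

*Proof.* The test makes at most $2q+\lceil2/\varepsilon\rceil$ queries and never rejects a half-plane.

Apply Lemma 1 to the black pixels of $U$ and to the white pixels of $U$. A round that starts with $\mu(U)=u$ ends with $\mathbb E\,\mu(U)\le40(u/q)^{2/3}$. This bound is concave in $u$, so by Jensen's inequality, after step 1,
$$\mathbb E\,\mu(U)\le40\left(\frac{40q^{-2/3}}{q}\right)^{2/3}=40^{5/3}q^{-10/9}\le\frac{\varepsilon}{40}.$$
Thus $\mu(U)\le\varepsilon/4$ except with probability at most $1/10$.

Suppose this bound holds and the image is $\varepsilon$-far. If no half-plane agrees with the answers from step 1, the test rejects. Otherwise, all half-planes that agree with them coincide outside $U$, because each is black on the black hulls and white on the white hulls. Outside $U$, the image differs from this common coloring in at least $3\varepsilon n^2/4$ pixels, and querying any of these forces rejection. Step 2 misses them all with probability at most $e^{-3/2}$. In total, the test accepts with probability at most $1/10+e^{-3/2}<1/3$. □

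## 4 Connectedness Testing

Two pixels are *neighbors* if they are consecutive in a row or a column. A *component* is a maximal nonempty set of black pixels that is connected under this relation. An image is *connected* if it has at most one component.

The *window of radius $r$* at a pixel $x$ consists of the pixels that differ from $x$ by at most $r$ in each coordinate. A component is *exposed* once all its pixels and all their neighbors have been queried. The test can recognize exposed components from its answers. It reads a few large windows and many small ones.

> **CONNECTEDNESS TEST $T_3(\varepsilon)$**
>
> Let $m=\lceil30/\varepsilon\rceil$.
>
> 1. For $i=1,\dots,m$, query the entire window of radius $m/i$ at a random pixel.
> 2. Query $\lceil2/\varepsilon\rceil$ more random pixels.
> 3. Reject if some component is exposed and a black pixel outside it has been found. Otherwise, accept.

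In an image with a black pixel, let $\rho(x)$ be the least integer $r\ge1$ such that the window of radius $r-1$ at $x$ contains a whole component. Then $\rho(x)\le n$, and querying the window of radius $\rho(x)$ at $x$ exposes a component. The next lemma bounds the distance to connectedness directly in terms of $\rho$.

**Lemma 2.** *An image with a black pixel can be made connected by blackening at most $10\sum_x 1/\rho(x)$ pixels, where the sum is over all pixels.*

*Proof.* Call the rows and columns *lines*. Give rank 1 to the bottom row and rank 2 to the leftmost column, and assign the ranks $3,\dots,2n$ to the other lines in a uniformly random order. The rank of a pixel is the smaller of the ranks of its two lines.

From a pixel other than $(0,0)$, step left if its row has smaller rank than its column, and step down otherwise. A step stays inside the image. It also stays on the line that gave the pixel its rank, so it never increases the rank. Repeated steps trace a path to $(0,0)$. In each component, choose a pixel of least rank and blacken its path. The resulting image is connected.

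Fix a pixel $x$ outside the bottom row and the leftmost column, and let $r=\rho(x)$. Suppose $x$ lies on the path from a component $C$. Then $C$ and the part of the path up to $x$ form a connected set $K$ in which $x$ has least rank. So no line that meets $K$ has smaller rank than $x$.

By the definition of $\rho$, some pixel of $C$ differs from $x$ by at least $r-1$ in some coordinate. Since $K$ is connected, it meets the next $r-1$ lines after $x$ in one of the four directions. Among these $r-1$ lines and the two lines through $x$, the least rank must belong to a line through $x$. For a fixed direction in which $r-1$ such lines exist, this has probability $2/(r+1)$, or zero if one of them has rank 1 or 2. Therefore, $x$ lies on a blackened path with probability at most $8/\rho(x)$.

The bottom row and the leftmost column together contain fewer than $2n\le2\sum_x1/\rho(x)$ pixels. So the expected number of blackened pixels is at most $10\sum_x1/\rho(x)$, and some ranking achieves this bound. □

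**Theorem 3.** *$T_3$ is a nonadaptive $(\varepsilon,O(\varepsilon^{-2}))$-test for connectedness with 1-sided error.*

*Proof.* The test makes at most $\sum_{i=1}^m(3m/i)^2+\lceil2/\varepsilon\rceil=O(\varepsilon^{-2})$ queries. It rejects only images with at least two components.

Consider an $\varepsilon$-far image. By Lemma 2, a random pixel $x$ satisfies $\mathbb E[1/\rho(x)]\ge\varepsilon/10$. The $i$th window exposes a component with probability at least $p_i=\Pr[\rho(x)\le m/i]$, and
$$\sum_{i=1}^m p_i=\mathbb E\left\lfloor\frac m{\rho(x)}\right\rfloor\ge\frac{m\varepsilon}{10}-1\ge2.$$
So step 1 exposes no component with probability at most $\prod_i(1-p_i)\le e^{-2}$.

Suppose it exposes a component $C$. At least $\varepsilon n^2$ black pixels lie outside $C$, since whitening all of them makes the image connected. Step 2 misses them with probability at most $e^{-2}$. In total, the test accepts with probability at most $2e^{-2}<1/3$. □

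## 5 Conclusion and Open Problems

**Bounds that hold for every image.** Neither lemma mentions $\varepsilon$ or assumes that the image is close to or far from a property. No grid spacing has to be chosen. This is why the tests need no divisibility assumptions and no separate treatment of small images.

**Sharper bounds.** We have not optimized constants, and the one in the lower-order term of Theorem 2 is large. It would be interesting to reach the $O(\varepsilon^{-4/3})$ bound of [3] by an equally short argument. For connectedness, nonadaptive tests with 1-sided error need $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ queries [6]. We do not know whether such tests can do better than $O(\varepsilon^{-2})$.
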